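\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ghw}{W_{\mathrm{gh}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ICE}{\mathcal{I}_{\mathrm{CE}}}
\newcommand{\INH}[1]{\mathcal{I}_{\mathrm{NH}}^{(#1)}}
\newcommand{\Iall}{\mathcal{I}_{\mathrm{all}}}
\newcommand{\NCFI}[1]{N_{\mathrm{CFI}}^{(#1)}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{The Brick Pair: An Elementary Proof\\
of the Width Wall for Hypergraph Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
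\maketitle

\begin{abstract}
Hypergraph neural networks can be compared by the patterns they are able to
count. Jiang et al.\ state that grading these patterns by generalized hypertree
width gives a strict hierarchy of invariants, and call the resulting barrier
the \emph{Width Wall}. We give a short proof that uses no outside theorem. For
every arity $k\ge3$ and level $r\ge1$, we write down two $k$-uniform
hypergraphs on $6(r+1)^2+k-3$ vertices. They have the same clique expansion,
agree on every pattern of width at most $r$, and differ on an explicit pattern
of width $r+1$. The agreement comes from counting, modulo two, how often a walk
on a brick wall uses each edge. This one construction proves both hierarchy
theorems of Jiang et al.\ and lowers their vertex threshold from exponential to
quadratic in $r$. It also replaces their witness pair, which turns out to be
distinguishable at width one.
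\end{abstract}

\section{Introduction}\label{sec:intro}

Committees, chemical reactions and teams of authors each tie several objects
together at once, and are naturally recorded as hyperedges. A model that learns
from such data without using vertex names can only report invariants of the
hypergraph. The basic invariants are the frequencies of small patterns.

However, a given architecture usually has access to only some patterns. Jiang
et al.~\cite{Jiang} measure this access by generalized hypertree width, and
write $\HH_r$ for the invariants generated by patterns of width at most $r$.
Their main result is that $\HH_r\subsetneq\HH_{r+1}$ for every $r$, once the
number of vertices passes a threshold. A companion theorem places the
bounded-width classes strictly between the invariants of the clique expansion
and all continuous invariants.

Their argument draws on Steiner triple systems and their Pasch counts,
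Cai--F\"urer--Immerman (CFI) lifts of graphs of large girth~\cite{CFI}, a
generalized Weisfeiler--Leman test, a logical characterization of hypertree
width~\cite{SS}, and homomorphism completeness~\cite{Lovasz}. It is also
incomplete: no separating pattern of width $r+1$ is identified, and the two
proposed lifts have different degree sequences (Appendix~\ref{app:original}).
This leaves a natural question: \emph{can consecutive levels be separated by
counting homomorphisms directly?}

In this paper, we do so with a construction that we call the \textbf{brick
pair}. Take a brick wall with $r+1$ rows and $r+1$ columns, put a bit on each
edge, and prescribe the parity of the bits at each vertex. One hypergraph
encodes the system in which all parities are even, and the other has one odd
parity. The wall itself, read as a pattern, has width at most $r+1$ and detects
the odd parity. A pattern of width $r$ inspects only $r$ equations at a time,
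so it always leaves a whole row and a whole column untouched. Walking the odd
parity along these free rows and columns matches the homomorphisms into the two
hypergraphs one to one.

Parity constructions of this kind go back to Tseitin~\cite{Tseitin} and to Cai,
F\"urer and Immerman~\cite{CFI}, and our way of counting their homomorphisms is
Roberson's~\cite{Roberson}. Our contribution is a witness for which the upper
and lower width bounds meet exactly, at every arity $k\ge3$, together with a
direct verification. Appendix~\ref{app:related} credits each ingredient and
compares the proof with the known ones for graphs.

\section{Pattern Densities and Invariant Classes}\label{sec:framework}

\paragraph{Notation and Background.}
We use the framework of~\cite{Jiang}. Hypergraphs are finite and $k$-uniform,
$[n]=\{1,\dots,n\}$, and $\ind{\cdot}$ is an indicator. A weighted hypergraph
on $[n]$ is a symmetric order-$k$ tensor $\bm A$ with entries in $[0,1]$, and
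an ordinary hypergraph is identified with its adjacency tensor. An
\emph{invariant} is a real function of $\bm A$ that does not depend on the
labeling of the vertices. The \emph{clique expansion} $\phi(G)$ is the matrix
whose $(u,u')$ entry is the number, or total weight, of the hyperedges of $G$
that contain $\{u,u'\}$.

\subsection{Homomorphisms and Width}

\begin{definition}[Homomorphism density]
A \emph{homomorphism} from a pattern $F$ to a hypergraph $G$ is a map
$V(F)\to V(G)$ that sends each hyperedge bijectively onto a hyperedge. Their
number is $\hom(F,G)$. The \emph{density} of $F$ is the continuous invariant
\[
  t(F,\bm A)=n^{-|V(F)|}\sum_{\psi:V(F)\to[n]}\ \prod_{f\in E(F)}\bm A_{\psi(f)},
\]
which equals $\hom(F,G)/n^{|V(F)|}$ on an ordinary hypergraph $G$.
\end{definition}

Isolated vertices of a pattern do not affect its density, so we assume that
patterns have none.

\begin{definition}[Generalized hypertree width~\cite{GLS}]
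A \emph{tree decomposition} of $F$ assigns a \emph{bag} $B_s\subseteq V(F)$ to
each node $s$ of a tree, so that every hyperedge lies in some bag and the nodes
whose bags contain any given vertex form a subtree. The \emph{width} $\ghw(F)$
is the least $r$ for which $F$ has a tree decomposition with each bag contained
in a union of at most $r$ hyperedges of $F$.
\end{definition}

\subsection{Invariant Classes}

A family of invariants \emph{generates} all continuous functions of finitely
many of its members, and all uniform limits of such functions. We need just one
property of this notion: if every generator takes equal values on two inputs,
then so does every generated function.

\begin{definition}[Invariant classes~\cite{Jiang}]
Fix $k$ and $n$.
\begin{enumerate}
\item $\HH_r$ is generated by the densities $t(F,\cdot)$ with $\ghw(F)\le r$.
\item $\ICE$ consists of the continuous invariants determined by the clique
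expansion.
\item $\INH{r}$ is generated by $\ICE$ and $\HH_r$ together.
\item $\Iall$ consists of all continuous invariants.
\end{enumerate}
\end{definition}

\section{Each Unit of Width Adds New Invariants}\label{sec:hierarchy}

We now state the two hierarchy theorems, with the vertex threshold
\[
  N_k(r)=6(r+1)^2+k-3 .
\]

\begin{theorem}[Three-tier hierarchy; cf.\ {\cite[Theorem~3.6]{Jiang}}]
\label{thm:tiers}
If $k\ge3$, $R\ge2$ and $n\ge N_k(R)$, then
$\ICE\subsetneq\INH{R}\subsetneq\Iall$.
\end{theorem}

Thus bounded-width patterns recover some of what the clique expansion loses,
but not all of it. The main theorem locates a new invariant at the very next
level.

\begin{theorem}[Infinite hierarchy; cf.\ {\cite[Theorem~3.7]{Jiang}}]
\label{thm:levels}
If $k\ge3$, $r\ge1$ and $n\ge N_k(r)$, then $\HH_r\subsetneq\HH_{r+1}$.
Moreover, there are two explicit non-isomorphic $k$-uniform hypergraphs on
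$[n]$ that are distinguished by a pattern density in $\HH_{r+1}$ and by no
function in $\HH_r$, or even in $\INH{r}$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}. In~\cite{Jiang} the
threshold is the order $\NCFI{k}(r)$ of a smallest lift of a graph of girth
greater than $2r+1$. That number is exponential in $r$ and is at least $N_k(r)$
for every $r\ge1$ (Appendix~\ref{app:threshold}), so the statements above
contain the original ones.

\section{The Brick Pair: One Witness for Both Hierarchies}\label{sec:pair}

Fix $k\ge3$ and $r\ge1$, and put $m=r+1$.

\paragraph{The wall.}
Join each $(i,j)\in\mathbb Z^2$ to $(i,j+1)$, and also to $(i+1,j)$ when $i+j$
is even. This gives the $3$-regular brick lattice. We call its vertices
\emph{sites} and its edges \emph{bonds}. The \emph{wall} is $W=[m]\times[2m]$.
A bond is \emph{inner} if both of its ends lie in $W$, and a \emph{boundary}
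bond if exactly one does. We mark the site $v^*=(1,3)$, whose three bonds are
all inner (Figure~\ref{fig:wall}).

The wall is partitioned into $m$ \emph{rows} $\{i\}\times[2m]$, and also into
$m$ \emph{columns} $[m]\times\{2j-1,2j\}$. Each row and each column induces a
connected subgraph, and every row meets every column. A \emph{cross} is the
union of a row and a column. Since $r<m$,
\begin{equation}\label{eq:cross}
  \text{crosses are connected, any two crosses meet, and any $r$ sites miss
  some cross.}
\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.95cm,y=0.7cm]
\fill[blue!12] (0.7,1.7) rectangle (6.3,2.3);
\fill[blue!12] (4.7,0.7) rectangle (6.3,3.3);
\foreach \a in {1,2,3}{
  \draw[thick] (1,\a)--(6,\a);
  \draw[densely dotted] (0.4,\a)--(1,\a) (6,\a)--(6.6,\a);}
\foreach \b in {1,3,5}{
  \draw[thick] (\b,1)--(\b,2); \draw[densely dotted] (\b,3)--(\b,3.6);}
\foreach \b in {2,4,6}{
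  \draw[thick] (\b,2)--(\b,3); \draw[densely dotted] (\b,1)--(\b,0.4);}
\foreach \a in {1,2,3}{\foreach \b in {1,...,6}{\fill (\b,\a) circle (2pt);}}
\node[below] at (3,1) {$v^*$};
\end{tikzpicture}
\caption{The wall for $r=2$. Inner bonds are solid, boundary bonds are dotted,
and one cross is shaded.}
\label{fig:wall}
\end{figure}

\paragraph{The pattern.}
Let $Z$ be a set of $k-3$ new elements. For each site $v\in W$, put
\[
  e_v=\{\text{the three bonds at }v\}\cup Z .
\]
These $k$-sets are distinct. The pattern $P$ has them as its hyperedges, and
their union as its vertex set.

\begin{definition}[Brick pair]\label{def:pair}
For $b\in\F$, the vertices of $G_b$ are the pairs $(a,\xi)\in V(P)\times\F$
with $\xi=0$ unless $a$ is an inner bond. Its hyperedges are the sets of
vertices of the form
\[
  \{(a,\xi_a):a\in e_v\},\qquad\text{where } v\in W
  \text{ and } \sum_{a\in e_v}\xi_a=b\cdot\ind{v=v^*}.
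\]
We say that such a hyperedge lies \emph{over} $v$.
\end{definition}

Each bond contributes as many vertices as it has ends in $W$. Hence $G_0$ and
$G_1$ share a vertex set of size $3|W|+|Z|=N_k(r)$.

\begin{proposition}[Brick pair separation]\label{prop:pair}
The brick pair has the following properties.
\begin{itemize}
\item[\textup{(i)}] $\phi(G_0)=\phi(G_1)$.
\item[\textup{(ii)}] $\ghw(P)\le r+1$.
\item[\textup{(iii)}] $\hom(P,G_0)>\hom(P,G_1)$.
\item[\textup{(iv)}] $\hom(F,G_0)=\hom(F,G_1)$ for every pattern $F$ with
$\ghw(F)\le r$.
\end{itemize}
\end{proposition}

In particular, $P$ has width exactly $r+1$, and its density is an invariant
that lies just beyond level~$r$.

\section{Conclusion}

Strictness of the hierarchy comes down to two features of a wall with $r+1$
rows and columns: $r+1$ sites suffice to sweep it, and $r$ sites always miss a
cross. The first gives the separating pattern, and the second hides the odd
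parity from every narrower pattern. A parity condition on three bits is
invisible to any two of them, so the same pair also handles the clique
expansion.

\section*{Limitations}

We do not claim that the threshold $N_k(r)$ is optimal. Our results concern the
invariant classes themselves. The placement of particular neural architectures
in these classes is a separate claim of~\cite{Jiang}, which we neither use nor
reprove.

\begin{thebibliography}{99}
\small
\bibitem{RCR} P.~Aivasiliotis, H.~Chen, A.~G\"obel, M.~Lanzinger, M.~Roth, and
M.~Schneider. Homomorphism indistinguishability beyond graphs: Relational
Weisfeiler--Leman and hypertree width. arXiv:2607.07934, 2026.

\bibitem{ABD} A.~Atserias, A.~Bulatov, and A.~Dawar. Affine systems of
equations and counting infinitary logic. \emph{Theoret. Comput. Sci.},
410(18):1666--1683, 2009.

\bibitem{CFI} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on
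the number of variables for graph identification. \emph{Combinatorica},
12(4):389--410, 1992.

\bibitem{DR} A.~Dawar and D.~Richerby. The power of counting logics on
restricted classes of finite structures. In \emph{CSL 2007}, LNCS 4646, pages
84--98, 2007.

\bibitem{Dvorak} Z.~Dvo\v{r}\'ak. On recognizing graphs by numbers of
homomorphisms. \emph{J. Graph Theory}, 64(4):330--342, 2010.

\bibitem{GLS} G.~Gottlob, N.~Leone, and F.~Scarcello. Robbers, marshals, and
guards: Game theoretic and logical characterizations of hypertree width.
\emph{J. Comput. System Sci.}, 66(4):775--808, 2003.

\bibitem{Hella} L.~Hella. Logical hierarchies in PTIME. \emph{Inform. and
Comput.}, 129(1):1--19, 1996.

\bibitem{Jiang} F.~Jiang, Y.~Li, Y.~Feng, K.~Zheng, L.~Niu,
B.~Ramasubramanian, B.~Alomair, L.~Bushnell, and R.~Poovendran. The Width Wall:
A strict expressivity hierarchy for hypergraph neural networks.
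arXiv:2605.13690, 2026.

\bibitem{Lanzinger} M.~Lanzinger. The complexity of conjunctive queries with
degree 2. arXiv:2111.11532, 2021.

\bibitem{LV} M.~Lichter and H.~Vinall-Smeeth. An almost-tight size lower bound
for bounded treewidth homomorphism-distinguishability. arXiv:2611.03579, 2026.

\bibitem{Lovasz} L.~Lov\'asz. Operations with structures. \emph{Acta Math.
Acad. Sci. Hungar.}, 18:321--328, 1967.

\bibitem{Neuen} D.~Neuen. Homomorphism-distinguishing closedness for graphs of
bounded tree-width. arXiv:2304.07011, 2023.

\bibitem{NS} D.~Neuen and T.~Seppelt. Distinguishing graphs by counting
homomorphisms from sparse graphs. arXiv:2601.18602, 2026.

\bibitem{Roberson} D.~E. Roberson. Oddomorphisms and homomorphism
indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

\bibitem{SS} B.~Scheidt and N.~Schweikardt. Counting homomorphisms from
hypergraphs of bounded generalised hypertree width: A logical characterisation.
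arXiv:2303.10980, 2023.

\bibitem{ST} P.~D. Seymour and R.~Thomas. Graph searching and a min-max theorem
for tree-width. \emph{J. Combin. Theory Ser. B}, 58(1):22--33, 1993.

\bibitem{Tseitin} G.~S. Tseitin. On the complexity of derivation in
propositional calculus. In \emph{Studies in Constructive Mathematics and
Mathematical Logic, Part II}, 1968.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We first reduce the comparison of homomorphism counts to the solvability of a
linear system. We then verify the brick pair and deduce the two theorems.

\subsection{Homomorphisms as Solutions of Parity Equations}

\begin{lemma}[Counting by cosets; cf.\ {\cite[Theorem~3.13]{Roberson}}]
\label{lem:coset}
For a homomorphism $\psi:F\to P$ and $b\in\F$, let $S_b(\psi)$ be the set of
maps $x:V(F)\to\F$ such that $x(u)=0$ unless $\psi(u)$ is an inner bond, and
\begin{equation}\label{eq:system}
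  \sum_{u\in f}x(u)=b\cdot\ind{v=v^*}
  \qquad\text{whenever } f\in E(F)\text{ and }\psi(f)=e_v .
\end{equation}
Then $\hom(F,G_0)\ge\hom(F,G_1)$, with equality if and only if
$S_1(\psi)\ne\varnothing$ for every $\psi$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:pair}, the homomorphisms $F\to G_b$ are exactly the maps
$u\mapsto(\psi(u),x(u))$ with $\psi:F\to P$ a homomorphism and
$x\in S_b(\psi)$. So $\hom(F,G_b)=\sum_\psi|S_b(\psi)|$. Each $S_0(\psi)$ is a
vector space, and $S_1(\psi)$ is either empty or a translate of it.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pair}}

\begin{proof}
\textbf{Part (i): the clique expansions agree.}
The two hypergraphs differ only over $v^*$. Given vertices $(a,\xi)$ and
$(a',\xi')$, possibly equal, choose one of the three inner bonds at $v^*$ that
is neither $a$ nor $a'$. Flipping its bit is a bijection between the hyperedges
over $v^*$ that contain both vertices in $G_0$ and those that do so in $G_1$.

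\medskip\noindent
\textbf{Part (ii): $P$ has width at most $m$.}
Give the site $(i,j)\in W$ the number $m(j-1)+i$, so that the numbers of
adjacent sites differ by at most $m$. For $2-m\le s\le2m^2$, let $B_s$ be the
union of the at most $m$ hyperedges $e_v$ whose sites have numbers in
$[s,s+m)$. The site numbered $p$ contributes to the bags with $s\in(p-m,p]$.
A boundary bond therefore occurs in one such interval of bags. An inner bond
occurs in two such intervals, which overlap or are consecutive. The elements of
$Z$ occur in every bag. So the bags, arranged along a path, form a tree
decomposition of $P$.

\medskip\noindent
\textbf{Part (iii): $P$ separates the pair.}
Take $F=P$ and $\psi=\mathrm{id}$, and suppose that $x\in S_1(\psi)$. Add the
equations~\eqref{eq:system} over all $v\in W$. Each inner bond occurs twice,
and $x$ vanishes elsewhere, so the sum reads $0=1$. Hence
$S_1(\mathrm{id})=\varnothing$, and Lemma~\ref{lem:coset} gives the strict
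inequality.

\medskip\noindent
\textbf{Part (iv): no pattern of width at most $r$ separates the pair.}
Fix a homomorphism $\psi:F\to P$ and a rooted tree decomposition of $F$ in
which each bag is covered by at most $r$ hyperedges. By Lemma~\ref{lem:coset},
it suffices to find one $x\in S_1(\psi)$.

For each node $s$, the set $\psi(B_s)$ is covered by at most $r$ hyperedges
$e_v$. By~\eqref{eq:cross}, some cross $X_s$ misses their sites. Consequently,
\begin{equation}\label{eq:free}
  \text{no bond with both ends in $X_s$ belongs to $\psi(B_s)$.}
\end{equation}
Choose a site $p_s\in X_s$. We build a walk $\omega_s$ in $W$ from $v^*$ to
$p_s$, working down the tree. At the root, take any such walk. For a child $s'$
of $s$, use~\eqref{eq:cross} to extend $\omega_s$ inside $X_s$ to a site of
$X_s\cap X_{s'}$, and then inside $X_{s'}$ to $p_{s'}$. The result is
$\omega_{s'}$. Now put
\[
  x(u)=\bigl(\text{number of steps of $\omega_s$ along }\psi(u)\bigr)\bmod 2
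  \qquad\text{for }u\in B_s .
\]
If $u$ lies in both $B_s$ and a child bag $B_{s'}$, then by~\eqref{eq:free}
neither half of the extension uses $\psi(u)$. The bags containing $u$ form a
subtree, so $x(u)$ does not depend on the choice of $s$. The walks use only
inner bonds, so $x(u)=0$ unless $\psi(u)$ is an inner bond.

To check~\eqref{eq:system}, let $f\in E(F)$ have $\psi(f)=e_v$, and choose a
bag $B_s\supseteq f$. Then $v\ne p_s$: every bond at $v$ lies in $\psi(B_s)$,
whereas $p_s$ has a neighbor in $X_s$, and the bond to that neighbor is
excluded by~\eqref{eq:free}. Since $\psi$ maps $f$ bijectively onto $e_v$, the
sum of $x$ over $f$ counts the steps of $\omega_s$ that enter or leave $v$.
These steps pair up except at the two ends of the walk. Thus, in $\F$,
\[
  \sum_{u\in f}x(u)=\ind{v=v^*}+\ind{v=p_s}=\ind{v=v^*},
\]
and $x\in S_1(\psi)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:tiers} and~\ref{thm:levels}}

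\begin{proof}[Proof of Theorem~\ref{thm:levels}]
Add the same $n-N_k(r)$ isolated vertices to $G_0$ and $G_1$. This changes no
homomorphism count and keeps the clique expansions equal. By parts (i) and (iv)
of Proposition~\ref{prop:pair}, every function in $\INH{r}\supseteq\HH_r$ takes
equal values on the pair. By parts (ii) and (iii), $t(P,\cdot)$ belongs to
$\HH_{r+1}$ and takes different values. So the two hypergraphs are not
isomorphic, and the inclusion $\HH_r\subseteq\HH_{r+1}$ is strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tiers}]
Both inclusions hold by definition. Theorem~\ref{thm:levels} with $r=1$ gives a
function in $\HH_2\subseteq\INH{R}$ that lies outside $\INH{1}\supseteq\ICE$.
With $r=R$, it gives a continuous invariant outside $\INH{R}$.
\end{proof}

\begin{corollary}[Approximation barrier; cf.\ {\cite[Corollary~A.4]{Jiang}}]
Let $k\ge3$, $r\ge1$ and $n\ge N_k(r)$. Any model whose output is determined by
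the clique expansion and the densities of patterns of width at most $r$ misses
$t(P,\cdot)$ by at least $\frac12 n^{-|V(P)|}$ on some hypergraph on $[n]$.
\end{corollary}

\begin{proof}
The model gives one value on the padded brick pair, while the two densities of
$P$ differ by at least $n^{-|V(P)|}$.
\end{proof}

\section{Comparison with the Original Separation Construction}

The lift in~\cite[Appendix~F.2]{Jiang} starts from a connected $3$-regular
graph $\Gamma$ of girth greater than $2r+1$. Each edge $uv$ receives two new
vertices $a,a'$ and the triples $\{u,a,a'\}$ and $\{v,a,a'\}$. The second
hypergraph of the pair uses $\{u,v,a\}$ and $\{u,v,a'\}$ instead, on one edge.

\subsection{The Vertex Threshold}\label{app:threshold}

This lift has $|V(\Gamma)|+2|E(\Gamma)|=4|V(\Gamma)|$ vertices. Grow a binary
tree of depth $r$ outward from each end of an edge of $\Gamma$. A repeated
vertex would give a cycle of length at most $2r+1$, so
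$|V(\Gamma)|\ge2(2^{r+1}-1)$. Therefore
\[
  \NCFI{3}(r)\ \ge\ 8(2^{r+1}-1)\ \ge\ 6(r+1)^2=N_3(r).
\]
The second inequality reads $24\ge24$ at $r=1$ and $56\ge54$ at $r=2$. At each
later step its left side more than doubles, while its right side grows by a
factor of at most $16/9$.

The lift is written out in~\cite{Jiang} only for $k=3$. For larger $k$ we read
it as having its triples filled up to size $k$ with new vertices. However these
are shared among the triples, at least $k-3$ are needed, so
$\NCFI{k}(r)\ge N_k(r)$. The sample orders $15$, $30$ and $100$ mentioned for
$r=2,3,7$ in~\cite[Remark~A.5]{Jiang} are smaller than any such lift. We follow
the threshold as defined in the theorems, and make no claim about those sample
values.

\subsection{The Original Pair Is Separated at Width One}\label{app:original}

The modification on one edge changes the degrees of $u,v,a,a'$ from $3,3,2,2$
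to $4,4,1,1$, and changes no other degree. Let $F$ consist of two triples with
exactly one common vertex. Then $\ghw(F)=1$ and
$\hom(F,G)=4\sum_w\deg_G(w)^2$, so the two counts differ by $4(34-26)=32$. The
original pair is therefore distinguished in $\HH_1$, whatever the girth, and a
different witness is needed at every level.

\section{Related Work}\label{app:related}

The proof draws on, or is close to, four lines of earlier work.

\paragraph{Parity constructions.}
The equations~\eqref{eq:system} on the wall are Tseitin's~\cite{Tseitin}. Cai,
F\"urer and Immerman~\cite{CFI} used such parities to build pairs of similar
graphs, and moved the odd parity along paths. Hella~\cite{Hella} and Atserias,
Bulatov and Dawar~\cite{ABD} encoded them by relations on doubled edges, as we
do in Definition~\ref{def:pair}. Dawar and Richerby~\cite{DR} steered the odd
parity by a robber's strategy on the base graph. The walks in Part~(iv) apply
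that idea directly to a tree decomposition of the pattern.

\paragraph{Homomorphism counts and treewidth.}
Lemma~\ref{lem:coset} is a hypergraph form of the counting step in Roberson's
theory of oddomorphisms~\cite{Roberson}, and the use of the identity map in
Part~(iii) also comes from there. Neuen~\cite{Neuen} proved that the graphs of
treewidth at most $r$ are homomorphism-distinguishing closed, which implies the
graph analogue of Theorem~\ref{thm:levels}. His proof combines oddomorphisms,
the cops-and-robber theorem~\cite{ST}, the bijective pebble game and
Dvo\v{r}\'ak's theorem~\cite{Dvorak}. Neuen and Seppelt~\cite[Theorem~4.1]{NS}
later gave a combinatorial proof, through oddomorphisms, that needs no logic.
Lichter and Vinall-Smeeth~\cite{LV} prove equalities of homomorphism counts by
a game played on the equations themselves. These are the closest arguments to
ours. They concern the treewidth of graphs, so a proof built on them would also
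need a transfer to hypergraphs that controls the exact hypertree width, the
clique expansion and the number of vertices. The brick pair needs neither the
graph theorem nor the transfer.

\paragraph{Grids and width.}
Crosses form the standard bramble of a grid, in the sense of Seymour and
Thomas~\cite{ST}, although we do not use their duality theorem. The pattern $P$
is a brick-wall version of the jigsaw hypergraphs, the duals of square grids,
studied by Lanzinger~\cite{Lanzinger}. Part~(ii) adapts the familiar
sliding-window proof that bandwidth bounds pathwidth.

\paragraph{Hypergraph expressivity.}
Scheidt and Schweikardt~\cite{SS} characterized indistinguishability by
patterns of bounded generalized hypertree width through a guarded counting
logic. Aivasiliotis et al.~\cite{RCR} characterized its counterpart for
relational structures through a refinement algorithm. These results describe
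each level of the hierarchy, and our separation of the levels uses neither. The
invariant classes and the statements of the two hierarchy theorems are due to
Jiang et al.~\cite{Jiang}. We know of no earlier complete proof of those
statements.

\end{document}
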